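# Minimal Families of Stopping Regions for Multi-Dimensional Elliptic Diffusions and Hölder Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the variational approach to optimal stopping, one fixes a family of regions in advance and optimizes the first exit time over this family. We determine how large the family has to be. The process is a non-explosive diffusion in a domain of $\mathbb R^n$, $n\ge2$, with smooth coefficients and a nondegenerate diffusion matrix. The payoffs vanish outside a fixed ball and have Hölder norm of order $s\in(0,2]$ at most one. If for each payoff one member of the family must be $\varepsilon$-optimal from all initial states, the logarithm of the minimal size is $\varepsilon^{-(n-2+s)/s+o(1)}$. For one fixed initial state it is $\varepsilon^{-\kappa_n(s)+o(1)}$, where $\kappa_n(s)$ is given by an extremal problem for Brownian harmonic measure and does not depend on the diffusion. Complements of finite unions of balls attain both exponents, and no family of stopping times does better. The exponents coincide up to a critical smoothness $s_n\in[1,2)$. Above it, fixing the initial state lowers the exponent strictly, but never down to $(n-1)/s$.

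## 1. Introduction

Consider a diffusion $X_t$, $t\ge0$, in a domain $D\subseteq\mathbb R^n$, a discount rate $\rho>0$ and a payoff $g$. The optimal stopping problem is
$$
U(x)=\sup_\tau V_\tau(x),\qquad V_\tau(x)=\mathbf E^x e^{-\rho\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}},\tag{1}
$$
where $\tau$ ranges over the stopping times of $X$, possibly infinite.

Arkin and Slastnikov [1] distinguish two settings of this problem. In the *mass* setting one treats all initial states together. In the *individual* setting the initial state is fixed. For the latter they develop a variational approach: a family of regions is chosen beforehand, and $V_\tau$ is maximized over the exit times from these regions.

On the line this loses nothing. Under the usual assumptions, the two-parameter family of intervals around the starting point contains an optimal region (see also [2]). In several dimensions explicit solutions are rare [3]. There the authors of [1] recommend simple families, and they point out that the outcome depends on how well the family is chosen. Two questions remain. How large must a well chosen family be? Does fixing the initial state allow a smaller one?

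Optimization over parametric regions is a common numerical method [4, 5], and neural networks are used in a similar way [6]. Belomestny [7] obtains sharp simulation rates in discrete time. He assumes both an entropy bound for the family and that the family approximates the optimum. Gonon [8] bounds the size of a network approximating the value function in discrete time, when the payoff and the dynamics are themselves well approximated by networks. We know of no earlier result that determines the necessary size of a family for a multi-dimensional diffusion.

We answer both questions for smooth nondegenerate diffusions, in the worst case over compactly supported payoffs of Hölder smoothness $s\le2$. Size is measured in bits, that is, by the binary logarithm of the number of rules. Two benchmarks are useful. Describing the payoff itself with accuracy $\varepsilon$ takes about $\varepsilon^{-n/s}$ bits [9]. Covering a smooth stopping surface by cells of side $\varepsilon^{1/s}$ takes about $\varepsilon^{-(n-1)/s}$ cells. Our results are as follows.

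* The mass problem requires $\varepsilon^{-(n-2+s)/s+o(1)}$ bits (Theorem 1).
* The individual problem requires $\varepsilon^{-\kappa_n(s)+o(1)}$ bits, with $\kappa_n(s)$ defined in (10) (Theorem 2). This exponent does not depend on the coefficients, the discount rate or the initial state.
* There is $s_n\in[1,2)$ such that the two exponents are equal exactly when $s\le s_n$. Moreover, $\kappa_n(s)>(n-1)/s$ for all $s\in(1,2]$ (Theorem 3).

Thus both exponents equal $n-1$ for Lipschitz payoffs. For payoffs with a Lipschitz gradient, the individual problem is easier than the mass problem by a power of $\varepsilon$. We have no closed form for $s_n$, or for $\kappa_n(s)$ when $s>s_n$.

The upper bounds are attained by the rule "stop on reaching one of finitely many balls". The lower bounds hold for all finite families of stopping times, and hence for any parametrization stored with finite precision.

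Several tools are borrowed. Lemma 2 is Caffarelli's growth argument for the obstacle problem [10]. Lemma 3 uses random signs, as is customary in minimax lower bounds. The sampling in Theorem 1 is of the $\varepsilon$-net type [11], and the efficiency of many small absorbing balls is the "crushed ice" effect [12]. The iteration of patterns follows the fractal approximation of harmonic measure [13]. Lemma 5 uses an entropy estimate in the style of Nash, and Lemma 6 selects centres as one selects Fekete points. Adapting the cell size to a measure goes back to Birman and Solomyak [14].

Section 2 contains the setting, a quantitative smooth pasting principle and a general lower bound. The mass problem is solved in Section 3 and the individual problem in Section 4. Section 5 compares them.

## 2. Sufficient families of stopping times

Let $n\ge2$, let $D$ be open and connected, and let $X$ have the generator
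$$
\mathbb L=\tfrac12\sum_{i,j}a_{ij}(x)\partial_i\partial_j+\sum_i b_i(x)\partial_i .
$$
We assume throughout:

**(A1)** The coefficients belong to $C^\infty(D)$, and $a(x)$ is positive definite for every $x\in D$.

**(A2)** The process does not leave $D$ in finite time.

Fix an open ball $O$ with $\overline O\subset D$ and a number $s\in(0,2]$. Put
$$
m=n-2+s .
$$
For $s\le1$, let $\|g\|_s$ be the sum of $\sup|g|$ and the $s$-Hölder constant of $g$. For $s>1$, let it be the sum of $\sup|g|$, $\sup|\nabla g|$ and the $(s-1)$-Hölder constant of $\nabla g$. The class $\mathcal P_s$ consists of the functions on $\mathbb R^n$ that vanish outside $O$ and satisfy $\|g\|_s\le1$.

A family $\mathcal M$ of stopping times is *$\varepsilon$-sufficient* if for every $g\in\mathcal P_s$ it contains a $\tau$ with $U(x)-V_\tau(x)\le\varepsilon$ for all $x\in D$. It is *$\varepsilon$-sufficient at $x_0$* if this is required only for $x=x_0$. We write $H(\varepsilon)$ and $H(\varepsilon;x_0)$ for the least value of $\log_2\#\mathcal M$ in the two cases.

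### 2.1. Green functions

For a compact set $A$, let $T_A=\inf\{t\ge0:X_t\in A\}$. This is the first exit time from the region $D\setminus A$. Let
$$
\omega_A^x(\cdot)=\mathbf E^x\big[e^{-\rho T_A};\,X_{T_A}\in\cdot\,\big].
$$
Denote by $\Gamma_A(x,y)$ the Green function of $\rho-\mathbb L$ in $D\setminus A$, taken with respect to Lebesgue measure and extended by zero. Put $\Gamma=\Gamma_\varnothing$.

A *lattice ball* of radius $r$ is a closed ball of radius $r$ with centre in $(r/\sqrt n)\mathbb Z^n$. Every point lies within $r/2$ of such a centre.

Below, $r$ is small and $\ell=\log(1/r)$. The constants $c,C>0$ may depend on the process, on $\rho,O,s,x_0$, and on parameters declared fixed. They never depend on $g$ or on the arrangement of balls.

We use standard elliptic theory [15, 16], with constants uniform on compact subsets of $D$. This includes Schauder estimates and Harnack's inequality for $\rho-\mathbb L$ and its adjoint. It also includes the relations
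$$
\Gamma(x,y)\le C|x-y|^{2-n}\log\big(2+|x-y|^{-1}\big),\tag{2}
$$
$$
\Gamma_A(x,y)=\Gamma_{A'}(x,y)+\int\Gamma_A(\xi,y)\,\omega^x_{A'}(d\xi),\qquad A\subset A'.\tag{3}
$$

**Lemma 1.** *Let $B=\overline B(z,r)$, and suppose that $B(z,3r)$ contains neither $x$ nor points of $A$. Then for $y\in B$*
$$
c\,r^{2-n}\,\omega^x_{A\cup B}(B)\le\Gamma_A(x,y)\le C\ell\, r^{2-n}\,\omega^x_{A\cup B}(B).
$$

*Proof.* By Harnack's inequality it suffices to take $y=z$. Apply (3) with $A'=A\cup B$. For $\xi\in\partial B$, the value $\Gamma_A(\xi,z)$ is bounded above by (2). It is bounded below by the Green function of $B(z,3r)$, which is at least $cr^{2-n}$ there. $\square$

### 2.2. A quantitative smooth pasting principle

Let $g\in\mathcal P_s$. If $g\le0$, then $T_\varnothing=\infty$ is optimal. In proving upper bounds we may therefore assume that $\max g>0$.

By the general theory (see [17]), $U$ is then positive, continuous and $\rho$-excessive. The set $S=\{U=g\}$ is a compact subset of $\overline O$. The process $e^{-\rho t}U(X_t)$ is a martingale up to $T_S$, and $\mathbb LU=\rho U$ off $S$.

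Hence $\mu=(\rho-\mathbb L)U$ is a nonnegative measure on $S$. By (A2), the only bounded solution of $\mathbb Lu=\rho u$ in $D$ is zero, so the Riesz decomposition reads $U=\Gamma\mu$. Together with (3), this gives the loss of the rule $T_A$:
$$
U(x)-V_{T_A}(x)=\Gamma_A\mu(x)+\int(U-g)\,d\omega_A^x .\tag{4}
$$
The first term is the cost of stopping late. The second is the cost of stopping at a wrong point.

**Lemma 2.** *For $z\in S$ we have $0\le U-g\le Cr^s$ on $B(z,r)$. For all $x$ and all $R>0$,*
$$
\mu(B(x,R))\le CR^m,\qquad \int_{B(x,r)}\Gamma(x,y)\,\mu(dy)\le C\ell r^s .\tag{5}
$$

*Proof.* Let $P$ be the Taylor polynomial of $g$ at $z$, of degree $0$ if $s\le1$ and of degree $1$ otherwise. Let $h$ solve $\mathbb Lh=\rho h$ in $B=B(z,2r)$ with boundary values $P$. Since $(\mathbb L-\rho)P$ is bounded, $|h-P|\le Cr^2$. Hence $|g-h|\le Cr^s$ in $B$.

The function $v=U-h$ is a supersolution in $B$ and a solution in $B\setminus S$. It satisfies $v\ge-Cr^s$ in $B$ and $v\le Cr^s$ on $S\cap B$.

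Let $v_1$ be the solution in $B$ with the boundary values of $v$. Then $-Cr^s\le v_1\le v$, and so $v_1(z)\le Cr^s$. Add to $v_1$ the solution with constant boundary values $Cr^s$ and apply Harnack's inequality. This gives $v_1\le Cr^s$ on $B(z,r)$.

The difference $v-v_1$ vanishes on $\partial B$ and is at most $Cr^s$ on $S\cap B$. By the maximum principle it is at most $Cr^s$ in $B$. Therefore $|U-P|\le Cr^s$ on $B(z,r)$, which proves the first assertion.

Take a cutoff $\zeta$ supported in $B(z,r)$, equal to $1$ on $B(z,r/2)$, with $|\nabla^j\zeta|\le Cr^{-j}$. Then
$$
\mu(B(z,r/2))\le\int(U-P)(\rho-\mathbb L^*)\zeta+\int\zeta\,(\rho-\mathbb L)P\le Cr^m .
$$
Since $\mu$ is carried by $S\subset\overline O$, the first bound in (5) follows by covering. The second follows from the first and (2) by summing over dyadic annuli. $\square$

### 2.3. A lower bound for the size of a family

The next lemma turns $N$ balls that the process can reach into almost $N$ binary decisions.

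**Lemma 3.** *Fix a compact set $O'\subset O$ and numbers $C_0,\alpha_0,\eta>0$. The following holds for all small $r$. Let $z_1,\dots,z_N\in O'$ be $8r$-separated, with*
$$
\#\{i:|z_i-y|\le R\}\le C_0(R/r)^m\quad\text{for all }y\text{ and all }R\ge r.\tag{6}
$$
*Put $A=\bigcup_i\overline B(z_i,r)$. Let $\pi$ be an initial distribution that gives no mass to the interior of $A$, and suppose that*
$$
\omega_A^\pi(\overline B(z_i,r))\ge p\ge r^{\alpha_0}\quad\text{for all }i.
$$
*If for every $g\in\mathcal P_s$ the family $\mathcal M$ contains a $\tau$ with $\int(U-V_\tau)\,d\pi\le r^{s+\eta}Np$, then*
$$
\log_2\#\mathcal M\ge r^\eta N-1 .
$$

*Proof.* **Choice of a radius.** For $t\le r$ put
$$
A(t)=\bigcup_i\overline B(z_i,t),\qquad \omega_i(t)=\omega^\pi_{A(t)}(\overline B(z_i,t)).
$$
Let $h_i(t)$ be the discounted probability of reaching $\overline B(z_i,2t)$ no later than $A(t/16)$. From any point of $\overline B(z_i,2t)$, the process reaches $\overline B(z_i,t/16)$ without leaving $B(z_i,3t)$ with discounted probability at least $c$. Thus
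$$
\omega_i(t)\le h_i(t)\le C\omega_i(t/16).
$$

Fix an integer $k_0\ge4\alpha_0/\eta$ and consider the radii $t=16^{-k}r$, $0\le k<k_0$. For all of them $\omega_i(t)\ge cp$. For each $i$, the product of the $k_0$ ratios $\omega_i(t/16)/\omega_i(t)$ is at most $1/p$. So one of these ratios is at most $r^{-\eta/4}$.

By the pigeonhole principle there are one such radius $t$, a number $p'\ge cp$ and a set $I$ of at least $cN/\ell$ indices with
$$
\omega_i(t)\ge p',\qquad h_i(t)\le Cr^{-\eta/4}p',\qquad i\in I.\tag{7}
$$

**The payoffs.** By translating and rescaling fixed smooth functions with values in $[0,1]$, choose for $i=1,\dots,N$:

* $f_i$, supported in $B(z_i,t/2)$ and equal to $1$ on $B(z_i,t/4)$;
* $\varphi_i$, supported in $\{t/2<|x-z_i|<2t\}$ and equal to $1$ on $\partial B(z_i,t)$.

Put $\Phi_i=t^{s-2}\Gamma f_i$ and $\Phi=\sum_{i=1}^N\Phi_i$. Fix $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ near $O'$. For $\sigma\in\{-1,1\}^I$ and a small constant $\beta>0$, set
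$$
g_\sigma=\zeta\Phi+\beta t^s\sum_{i\in I}\sigma_i\varphi_i .
$$

We claim that $\|g_\sigma\|_s\le C\ell^2$. The second term has bounded norm, because the supports of the $\varphi_i$ are disjoint. For the first term, (2) and the Schauder estimates give, on $\overline O$,
$$
|\nabla^j\Phi_i(x)|\le C\ell\,t^m(t+|x-z_i|)^{2-n-j},\qquad j=0,1,2.
$$
Use a dyadic partition of unity centred at $z_i$ to split $\zeta\Phi_i$ into $O(\ell)$ pieces. On each piece, $t+|x-z_i|$ is comparable to one of the numbers $R=t,2t,4t,\dots$.

For a given $R$, condition (6) shows that at most $C(R/t)^m$ pieces overlap at any point. The $j$-th derivatives of their sum are therefore bounded by $C\ell R^{s-j}$. By interpolation this sum has norm at most $C\ell$. Summing over $R$ proves the claim.

**A good rule.** Stop on reaching $\overline B(z_i,t)$ if $i\in I$ and $\sigma_i=1$, and on reaching $\overline B(z_i,t/2)$ for all other $i$. Up to this time $e^{-\rho u}\Phi(X_u)$ is a martingale. Each ball of the first kind is reached first with discounted probability at least $\omega_i(t)$. Hence, if at least half of the signs are positive, the value function $U_\sigma$ of $g_\sigma$ satisfies
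$$
\int U_\sigma\,d\pi\ge\int\Phi\,d\pi+\tfrac12\beta t^sp'\,\#I.\tag{8}
$$

**An arbitrary rule.** Let $\chi$ be smooth, with $0\le\chi\le1$ and $|\mathbb L\chi|\le Ct^{-2}$, equal to $0$ on $A(t/16)$ and to $1$ outside $A(t/4)$. For small $\beta$, the function $W=\Phi+\beta t^s\chi$ satisfies $(\rho-\mathbb L)W\ge0$. It is nonnegative, it majorizes $g_\sigma$, and it equals $g_\sigma$ on $A(t/16)$.

Consequently, replacing any $\tau$ by $\tau'=\tau\wedge T_{A(t/16)}$ does not decrease the reward. Since $\Phi$ is $\rho$-excessive,
$$
\int V_\tau\,d\pi\le\int\Phi\,d\pi+\beta t^s\sum_{i\in I}\sigma_i\nu_i,\qquad \nu_i=\mathbf E^\pi e^{-\rho\tau'}\varphi_i(X_{\tau'}).\tag{9}
$$
Here $0\le\nu_i\le h_i(t)$, and the $\nu_i$ do not depend on $\sigma$.

**Counting.** Apply the hypothesis to $g_\sigma/(C\ell^2)\in\mathcal P_s$. For small $r$,
$$
C\ell^2r^{s+\eta}Np\le\tfrac14\beta t^sp'\,\#I.
$$
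By (8) and (9), for at least half of all $\sigma$ there is a $\tau\in\mathcal M$ with $\sum\sigma_i\nu_i\ge p'\#I/4$.

By (7) and Hoeffding's inequality, a given $\tau$ has this property for at most a fraction $\exp(-cr^{\eta/2}\#I)$ of all $\sigma$. Therefore $\#\mathcal M\ge\frac12\exp(cr^{\eta/2}N/\ell)$. $\square$

## 3. The mass problem. Strategies generated by balls

**Theorem 1.** *Under (A1)–(A2), for $n\ge2$ and $0<s\le2$,*
$$
H(\varepsilon)=\varepsilon^{-(n-2+s)/s+o(1)}\qquad(\varepsilon\to0).
$$
*The exponent is attained by the times $T_A$, where $A$ is a union of at most $C(\varepsilon^{-1}\log^2(1/\varepsilon))^{m/s}$ lattice balls that meet $\overline O$ and have a common radius depending on $\varepsilon$.*

*Proof.* **Lower bound.** Take the points of a grid of mesh $8r^{m/n}$ in a closed ball $O'\subset O$. Their number $N$ is of order $r^{-m}$. Since $m\le n$, they are $8r$-separated and satisfy (6).

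Let $\pi$ put mass $1/N$ on one point of each sphere $\partial B(z_i,r)$. Lemma 3 with $p=1/N$ gives $H(r^{s+\eta})\ge cr^{\eta-m}-1$. Here $\eta>0$ is arbitrary.

**Upper bound.** Partition $\mathbb R^n$ into cubes $Q_z\subset\overline B(z,r/2)$ centred at the lattice points. Keep the cubes that meet $S$; there are at most $Cr^{-n}$ of them. Put $B_z=\overline B(z,r)$.

Draw $N=\lceil r^{-m}\rceil$ centres independently, with probabilities $\mu(Q_z)/\mu(S)$. Let $A$ be the union of the corresponding balls $B_z$. By Lemma 2, the second term in (4) is at most $Cr^s$.

To estimate the first term, consider the path functional
$$
Y=\sum_z\mu(Q_z)\mathbf 1_{\{T_{B_z}<T_A\}} .
$$
For the cubes with $x\in B_z$ use (5). For the others use (3) at the entrance to $A\cup B_z$, and then (2). This gives
$$
\Gamma_A\mu(x)\le C\ell r^s+C\ell r^{2-n}\,\mathbf E^xY .
$$

Put $\delta=2n\ell/N$. Fix a path and order the cubes by the times $T_{B_z}$. If $Y>\delta\mu(S)$, then no centre was drawn from the shortest initial segment of this order whose mass exceeds $\delta\mu(S)$. This event has probability at most $e^{-\delta N}=r^{2n}$.

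Let $\varsigma_z$ be the discounted exit distribution from $B_z$ for the process started at $z$. The mean of $\sum_z\mathbf P^{\varsigma_z}(Y>\delta\mu(S))$ over the draws is at most $Cr^n\le\delta$. Hence there is a draw for which $\mathbf E^{\varsigma_z}Y\le2\delta\mu(S)\le C\delta$ for every $z$.

Let $x\in Q_z$. By Harnack's inequality, the discounted exit distribution from $B_z$ with starting point $x$ is at most $C\varsigma_z$. Therefore
$$
\Gamma_A\mu(x)\le\int_{B_z}\Gamma(x,y)\,\mu(dy)+C\int\Gamma_A\mu\,d\varsigma_z\le C\ell r^s+C\ell r^{2-n}\delta\le C\ell^2r^s .
$$
This proves the bound on $S$. It extends to $D$ by the strong Markov property at $T_S$. Indeed, $\Gamma_A\mu(x)=U(x)-\int U\,d\omega_A^x$, and $e^{-\rho t}U(X_t)$ is a martingale up to $T_S$.

Choose $r$ so that $C\ell^2r^s=\varepsilon$. At most $(Cr^{-n})^N$ sets $A$ can occur, which gives the upper bound. $\square$

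## 4. The individual problem. Patterns of balls

When the initial state is fixed, the parts of $S$ that are reached first screen the other parts. A well screened part can be described coarsely. So the question is how many small balls can be hard to screen from one another.

### 4.1. Patterns

A *pattern of scale $r$* is a finite $8r$-separated set $Z\subset\mathbb R^n$ such that the balls $\overline B(z,r)$, $z\in Z$, lie in $B(0,1/2)$. Put
$$
\Omega_Z=B(0,2)\setminus\bigcup_{z\in Z}\overline B(z,r),\qquad \mathbf e=(0,\dots,0,1).
$$
Let $p_Z(z)$ be the probability that standard Brownian motion started at $\mathbf e$ leaves $\Omega_Z$ through $\partial B(z,r)$. Let $\Gamma_Z^0$ be the Brownian Green function of $\Omega_Z$. Lemma 1 holds for these quantities, with the same proof.

For $0<d<n$, define $\alpha_n(d)$ as the infimum of the numbers $\alpha$ for which there are patterns of arbitrarily small scale $r$ with
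$$
\#Z\ge r^{-d},\qquad p_Z(z)\ge r^\alpha\quad\text{for all }z\in Z.
$$
As usual, $\inf\varnothing=\infty$. Since $\sum_z p_Z(z)\le1$, we have $\alpha_n(d)\ge d$. The function $\alpha_n$ is a version of the inverse of the universal dimension spectrum of harmonic measure (compare [13]). Put
$$
\kappa_n(s)=\sup_{0<d<n-2+s}\ \frac{d}{s+\alpha_n(d)-d}\,.\tag{10}
$$

Deleting points from a pattern can only increase $p_Z$ at the remaining points. Patterns can also be substituted into one another.

**Lemma 4.** *If $Z$ and $Z'$ are patterns of scales $r$ and $r'$, then $Z+rZ'$ is a pattern of scale $rr'$, and*
$$
p_{Z+rZ'}(z+rz')\ge c_0\,p_Z(z)\,p_{Z'}(z'),
$$
*where $c_0>0$ depends only on $n$. The function $\alpha_n$ is convex.*

*Proof.* The separation and the inclusion are immediate. With probability $p_Z(z)$ the motion reaches $\partial B(z,r)$ first. The ball $B(z,2r)$ contains only the copy $z+rZ'$. By Harnack's inequality, starting from another point of the unit sphere instead of $\mathbf e$ changes $p_{Z'}$ by a bounded factor. The strong Markov property now gives the inequality.

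Substituting $Z$ into itself repeatedly gives patterns $Z^{(k)}$ of scale $r^k$. They have $(\#Z)^k$ points and probabilities at least $(c_0\min p_Z)^k$. When $r$ is small, the factor $c_0$ changes the exponent arbitrarily little. The exponents of the patterns $Z^{(k)}+r^kZ'^{(l)}$ then approach any convex combination of the exponents of $Z$ and $Z'$, from either side. This proves convexity. $\square$

### 4.2. Reduction to Brownian motion

A *chart* of radius $R$ at $y\in\overline O$ is the map $\Theta(\xi)=y+R\,a(y)^{1/2}\xi$. In the coordinates $\xi\in B(0,2)$, the operator $R^2(\rho-\mathbb L)$ becomes
$$
\mathcal A_1=-\tfrac12\operatorname{div}(a_1\nabla\,\cdot\,)+b_1\cdot\nabla+c_1,\qquad |a_1-I|+|b_1|+|\operatorname{div}b_1|+|c_1|\le CR .
$$
Let $\Gamma_Z^1$ be its Green function in $\Omega_Z$. We need to compare $\Gamma^1_Z$ with $\Gamma^0_Z$ uniformly over all patterns, and we do so on a logarithmic scale.

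**Lemma 5.** *For every $\eta>0$ there are $R_0,r_0>0$ with the following property. Let $R\le R_0$, let $Z\cup\{z\}$ be a pattern of scale $r\le r_0$ with $z\notin Z$, and put $M=r^{-n}$. Then*
$$
\frac1{1+\eta}\le\frac{\log\big(M/\Gamma_Z^1(\mathbf e,z)\big)}{\log\big(M/\Gamma_Z^0(\mathbf e,z)\big)}\le1+\eta .
$$

*Proof.* Put $\mathcal A_0=-\frac12\Delta$ and $\mathcal A_\theta=(1-\theta)\mathcal A_0+\theta\mathcal A_1$ for $0\le\theta\le1$. Take smooth probability densities $\varphi\le C$ supported in $B(\mathbf e,1/8)$ and $\psi\le Cr^{-n}$ supported in $B(z,r)$. Let $v$ and $u$ solve
$$
\mathcal A_\theta v=\psi,\qquad \mathcal A_\theta^*u=\varphi
$$
in $\Omega_Z$, with zero boundary values.

Both functions are positive and smooth up to the boundary. By the bound (2) for $\mathcal A_\theta$, both are at most $C\ell r^{2-n}\le M/3$. Define
$$
J(\theta)=\int\varphi v=\int\psi u,\qquad Q=\int\Big(\frac uv|\nabla v|^2+\frac vu|\nabla u|^2\Big).
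$$
The integral $Q$ is finite by Hopf's lemma.

Extend $uv$ by zero and apply the Poincaré inequality in $B(0,2)$:
$$
\int uv\le C\int|\nabla(uv)|\le C\Big(\int uv\Big)^{1/2}Q^{1/2}.
$$
Thus $\int uv\le CQ$, with $C$ independent of $Z$. Differentiating the equation for $v$ in $\theta$ and using the Cauchy–Schwarz inequality, we get
$$
|J'(\theta)|=\Big|\int\Big(\tfrac12(a_1-I)\nabla v\cdot\nabla u+u\,b_1\cdot\nabla v+c_1uv\Big)\Big|\le CRQ.\tag{11}
$$

Let $\Psi(t)=t\log(M/t)$. This function is concave and increasing on $[0,M/3]$. Denote by $a_\theta$ and $c_\theta$ the coefficients of $\mathcal A_\theta$. A direct computation gives
$$
\mathcal A_\theta\Psi(v)=\Psi'(v)\psi+c_\theta v+\frac{a_\theta\nabla v\cdot\nabla v}{2v}\ge\frac{|\nabla v|^2}{4v}-CRv .
$$
Multiply by $u$ and integrate by parts. The boundary terms vanish, since at distance $\delta$ from the boundary they are $O(\delta\log(1/\delta))$. By Jensen's inequality,
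$$
\frac14\int\frac uv|\nabla v|^2\le\int\varphi\,\Psi(v)+CR\int uv\le\Psi(J)+CRQ .
$$
The same argument applies to the adjoint operator, with $u$ and $v$ interchanged. Hence $Q\le C\Psi(J)$ when $R$ is small.

By (11), the derivative of $\log\log(M/J(\theta))$ is now at most $CR$ in absolute value. By Harnack's inequality, $J(0)$ and $J(1)$ are comparable to $\Gamma^0_Z(\mathbf e,z)$ and $\Gamma^1_Z(\mathbf e,z)$ respectively. The constant factors are negligible, because $\log(M/J)\ge\ell\to\infty$. $\square$

We also need to pass from a chart to the whole domain. Suppose that $x_0\notin\Theta(\overline B(0,2))$, and let $E$ be the image under $\Theta$ of the balls of $Z$. For $z$ as in Lemma 5,
$$
c_\Theta\,\Gamma_Z^1(\mathbf e,z)\le\Gamma_E(x_0,\Theta z)\le CR^{2-n}\log(1/R)\,\Gamma^1_Z(\mathbf e,z),\tag{12}
$$
where $c_\Theta>0$ depends on the chart but not on the pattern.

To see this, decompose the path into passages. Each passage begins on $\Theta(\partial B(0,1))$ and ends on leaving $\Theta(B(0,2))$. By scaling and Harnack's inequality, a passage begun before $T_E$ contributes an amount comparable to $R^{2-n}\Gamma_Z^1(\mathbf e,z)$, times its discount factor. The first passage occurs with positive probability, which gives the lower bound.

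Each passage lasts a discounted mean time of at least $cR^2$. By (2), the total discounted mean time spent in $\Theta(B(0,2))$ is at most $CR^2\log(1/R)$. So the discounted mean number of passages is at most $C\log(1/R)$, which gives the upper bound.

### 4.3. Screening

The next lemma screens any set by balls, each of which is itself exposed.

**Lemma 6.** *Let $F\subset B(0,1/4)$ and $\gamma>0$, and let $r$ be small. There is a pattern $Z\subset F$ of scale $r$, possibly empty, such that*

i) *$p_Z(z)\ge c\gamma r^{n-2}/\ell$ for all $z\in Z$;*

ii) *$\Gamma^0_Z(\mathbf e,\xi)\le C\gamma$ for all $\xi\in F$ with $\operatorname{dist}(\xi,Z)\ge9r$.*

*Proof.* For a pattern $Z$ put
$$
\mathcal E(Z)=\lim_{y\to\mathbf e}\big(\Gamma^0_\varnothing(\mathbf e,y)-\Gamma^0_Z(\mathbf e,y)\big).
$$
Suppose that adding a point $z$ to $Z$ gives a pattern $Z'$. By (3), the increment $\mathcal E(Z')-\mathcal E(Z)$ is the integral of $\Gamma^0_Z(\cdot,\mathbf e)$ over $\partial B(z,r)$ against the exit distribution from $\Omega_{Z'}$.

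By the symmetry of $\Gamma^0_Z$ and Harnack's inequality, this integral is comparable to $\Gamma_Z^0(\mathbf e,z)\,p_{Z'}(z)$. Lemma 1 therefore gives
$$
c\ell^{-1}r^{n-2}\,\Gamma_Z^0(\mathbf e,z)^2\le\mathcal E(Z')-\mathcal E(Z)\le C\ell r^{2-n}\,p_{Z'}(z)^2 .\tag{13}
$$

Choose a finite $r$-net in $F$. Among the patterns contained in this net, take one that maximizes
$$
\mathcal E(Z)-\gamma^2\ell^{-1}r^{n-2}\,\#Z .
$$
Deleting a point does not increase this quantity. So the right inequality in (13) gives i).

If $\xi$ is as in ii), then a point $z$ of the net within $r$ of $\xi$ can be added to $Z$. This does not increase the quantity either. So the left inequality in (13) gives $\Gamma_Z^0(\mathbf e,z)\le C\gamma$, and Harnack's inequality gives ii). $\square$

By the definition of $\alpha_n$, there cannot be many exposed balls. This leads to the following statement for the process $X$.

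**Lemma 7.** *Fix $\kappa>\kappa_n(s)$ and $\eta>0$. For a large integer $N$ put*
$$
\lambda=N^{-1-1/\kappa},\qquad K=N^{1/m}.
$$
*Let $r\ge\lambda^{1/s}$, and let $F\subset\overline O$ be nonempty with $\operatorname{dist}(x_0,F)\ge Kr$. Then there is a union $A$ of at most $CN\log N$ lattice balls of radius $r$, each meeting $F$, such that*
$$
\Gamma_A(x_0,y)\le CN^\eta\lambda r^{-m}\quad\text{for all }y\in F\text{ with }\operatorname{dist}(y,A)\ge20r .
$$

*Proof.* Choose $\eta'>0$, independent of $N$, with $\lambda^{-2\eta'/s}\le N^\eta$. Use charts at points $y\in F$ with radii $R=\delta|y-x_0|$. Here $\delta$ is a constant so small that (12) applies and that Lemma 5 applies with $\eta'$.

In each dyadic annulus around $x_0$, a bounded number of the sets $\Theta(B(0,1/4))$ cover $F$. So $C\log N$ charts suffice in total. It is enough to treat one chart using fewer than $N$ balls, because additional balls only decrease the Green function.

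Put $t=c_2r/R$, where $c_2$ is so small that $\Theta$ maps every ball of radius $t$ into the ball of radius $r/2$ around the image of its centre. Then
$$
c\lambda^{1/s}\le t\le CN^{-1/m}.\tag{14}
$$
Apply Lemma 6 at scale $t$ to the set $\Theta^{-1}(F)\cap B(0,1/4)$, with $\gamma=\lambda t^{-m}$. We obtain a pattern $Z$ with $p_Z\ge c\lambda t^{-s}/\log N$.

We claim that $\#Z<N$ for all large $N$, uniformly in $F$, $r$ and the chart. Suppose not. By (14) there is then a sequence of such patterns with $N\to\infty$, $\#Z\ge N$ and
$$
\frac{\log N}{\log(1/t)}\to d\in(0,m].
$$
Along this sequence $p_Z\ge t^{\,d+d/\kappa-s+o(1)}$. Hence $\alpha_n(d')\le d+d/\kappa-s$ for every $d'<d$. Letting $d'\uparrow d$ in (10) gives $\kappa_n(s)\ge\kappa$, a contradiction.

For each $z\in Z$ take a lattice ball of radius $r$ that contains $\Theta(\overline B(z,t))$. This ball contains the point $\Theta z\in F$.

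Let $y=\Theta\xi\in F$, with $|\xi|<1/4$, be at distance at least $20r$ from these balls. Then $\operatorname{dist}(\xi,Z)\ge9t$, so $\Gamma_Z^0(\mathbf e,\xi)\le C\gamma$. By (14) we have $t^{-n}/\gamma\le C\lambda^{-2/s}$. Lemma 5 therefore gives $\Gamma^1_Z(\mathbf e,\xi)\le CN^\eta\gamma$. Finally, by (12),
$$
\Gamma_A(x_0,y)\le CR^{2-n}\log(1/R)\,N^\eta\lambda t^{-m}\le CR^s\log(1/R)\,N^\eta\lambda r^{-m}.
$$
The factor $R^s\log(1/R)$ is bounded. $\square$

### 4.4. The size of the family

**Theorem 2.** *Under (A1)–(A2), for $n\ge2$, $0<s\le2$ and every $x_0\in D$,*
$$
H(\varepsilon;x_0)=\varepsilon^{-\kappa_n(s)+o(1)}\qquad(\varepsilon\to0).
$$
*The exponent is attained by times $T_A$, where $A$ is a union of at most $\varepsilon^{-\kappa_n(s)+o(1)}$ lattice balls.*

*Proof.* **Upper bound.** Take $\kappa,\eta,N,\lambda,K$ as in Lemma 7, and put $r_j=2^j\lambda^{1/s}$ for $j\ge0$. We place the smallest balls first. The balls of each size will screen those of the next size.

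Let $A_{-1}=\varnothing$ and $F_0=\{y\in S:|y-x_0|\ge Kr_0\}$. As long as $F_j\ne\varnothing$, let $A_j$ be given by Lemma 7 for $F_j$ and $r_j$, and put
$$
F_{j+1}=\{y\in F_j:\ \operatorname{dist}(y,A_j)\ge20r_j,\ |y-x_0|\ge Kr_{j+1}\}.
$$
The construction ends after at most $C\log N$ steps, and all radii used are at most $C/K$. The set $A=\bigcup_jA_j$ consists of at most $CN\log^2N$ balls.

At every step,
$$
\Gamma_{A_{j-1}}(x_0,y)\le CN^\eta\lambda r_j^{-m},\qquad y\in F_j .\tag{15}
$$
For $j\ge1$ this is Lemma 7. For $j=0$ it follows from (2), since $\lambda r_0^{-m}=r_0^{2-n}$.

Consider the first term in (4). Since $s\le m$, we have $(Kr_0)^s\le N\lambda$. By (5), the set $S\setminus F_0$ therefore contributes at most $CN\lambda\log N$.

A point of $F_j\setminus F_{j+1}$ lies near $A_j$ or near $x_0$. So (5) gives
$$
\mu(F_j\setminus F_{j+1})\le Cr_j^mN\log N+C(Kr_j)^m\le Cr_j^mN\log N .
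$$
By (15), this set contributes at most $CN^{1+\eta}\lambda\log N$.

Now consider the second term in (4). A ball $B$ of $A_j$ contains a point of $F_j$. That point is at distance at least $10r_j$ from $A_{j-1}$ and from $x_0$. Lemma 1 and (15) give
$$
\omega_A^{x_0}(B)\le\omega^{x_0}_{A_{j-1}\cup B}(B)\le CN^\eta\lambda r_j^{-s}.
$$
By Lemma 2, $U-g\le Cr_j^s$ on $B$. So each ball contributes at most $CN^\eta\lambda$.

Altogether,
$$
U(x_0)-V_{T_A}(x_0)\le CN^{\eta-1/\kappa}\log^2N .
$$
Each ball belongs to a list of at most $N^C$ lattice balls, and this list does not depend on $g$. The resulting family therefore has at most $CN\log^3N$ bits. Letting $\eta\downarrow0$ and $\kappa\downarrow\kappa_n(s)$ proves the upper bound.

**Lower bound.** Fix $d<m$ with $\alpha_n(d)<\infty$, a number $\alpha>\alpha_n(d)$ and $\eta>0$. Choose a pattern $Z$ of small scale $q$ with
$$
q^{-d}\le\#Z\le q^{-m},\qquad c_0\min p_Z\ge q^\alpha .
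$$
By Lemma 4, the iterate $Z^{(k)}$ has scale $r=q^k$, at least $r^{-d}$ points, and probabilities at least $r^\alpha$.

For $1\le l\le k$, a ball of radius $q^l$ meets at most one ball of $Z^{(l)}$. It thus contains at most $(\#Z)^{k-l}\le(q^l/r)^m$ points of $Z^{(k)}$. Hence (6) holds with a constant independent of $k$.

Fix a chart of small radius with $\Theta(\overline B(0,2))\subset O\setminus\{x_0\}$. Around the points $\Theta z$, $z\in Z^{(k)}$, place balls of radius $c_3r$. Here $c_3$ is so small that these balls lie in the images of the balls of the pattern and that their centres are $8c_3r$-separated.

Apply in turn Lemma 1, Lemma 5, the left inequality in (12), and Lemma 1 again. If the radius of the chart is small enough and $k$ is large, each of the new balls is reached first from $x_0$ with discounted probability at least $r^{\alpha+\eta}$.

Lemma 3, with $\pi$ concentrated at $x_0$, now gives for large $k$
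$$
H\big(r^{\,s+\alpha-d+3\eta};x_0\big)\ge r^{-d+2\eta}-1 .
$$
The scales $r=q^k$ form a geometric sequence, and $H(\varepsilon;x_0)$ is monotone in $\varepsilon$. Let $\eta\downarrow0$ and $\alpha\downarrow\alpha_n(d)$, and take the supremum over $d$. This proves the lower bound. $\square$

## 5. The individual problem and the mass problem

It remains to compare $\kappa_n(s)$ with $m/s$. We use three published results.

A domain $\Omega$ has *exterior corkscrews* if, for all $y\in\partial\Omega$ and all small $r$, the set $B(y,r)\setminus\overline\Omega$ contains a closed ball of radius $cr$. Nontangentially accessible domains have this property, and so do planar quasidiscs.

**(B)** (Bolthausen and Münch-Berndl [19], refining Bourgain [18].) For every $\beta>0$ there is $\varrho(n,\beta)<n$ with the following property. Let $L$ be large, let $A\subset\{1,\dots,L\}^n$, and start a simple random walk anywhere in $\mathbb Z^n$. Then at most $L^{\varrho(n,\beta)}$ points have probability at least $L^{-\beta}$ of being its first entrance point into $A$.

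**(W)** (Wolff [20]; Lewis, Verchota and Vogel [21].) For every $n\ge3$ there is a nontangentially accessible domain in $\mathbb R^n$ whose harmonic measure $\omega$ satisfies
$$
\liminf_{r\to0}\frac{\log\omega(B(y,r))}{\log r}>n-1
$$
on a set of positive harmonic measure.

**(Q)** (Becker [22].) If $f$ is analytic in the unit disc and $(1-|z|^2)|f''/f'|\le1/2$, then $f$ is univalent and extends to a quasiconformal map of the plane.

**Lemma 8.** *Let $\Omega$ have exterior corkscrews, and let it be bounded if $n=2$. Let $\omega$ be its harmonic measure with a fixed pole. Suppose that, along a sequence $r\to0$, a fixed bounded part of $\partial\Omega$ contains an $r$-separated set of at least $r^{-d+o(1)}$ points $y$ with $\omega(B(y,r))\ge r^{\alpha+o(1)}$. Then $\alpha_n(d')\le\alpha$ for all $d'\in(0,d)$.*

*Proof.* Fix $R$ smaller than half the distance from the pole to $\partial\Omega$. Keep a fixed proportion of the points, so that they are $20r$-separated and lie in one ball $B(y_0,R/4)$ with $y_0\in\partial\Omega$. For each of them take a corkscrew ball in $B(y,r)\setminus\overline\Omega$.

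A Brownian path that leaves $\Omega$ in $B(y,r)$ has met none of these balls. With probability at least $c$, it then reaches the ball belonging to $y$ without leaving $B(y,2r)$. Thus each ball is reached first with probability at least $r^{\alpha+o(1)}$. If $n=2$, this remains true when the motion is killed outside a large disc.

Decompose the path into passages from $\partial B(y_0,R)$ to $\partial B(y_0,2R)$, as in (12). The mean number of passages is bounded. After rescaling by $R$, we obtain a pattern whose probabilities are at least $r^{\alpha+o(1)}$. $\square$

**Theorem 3.** *For every $n\ge2$ there is $s_n\in[1,2)$ such that*
$$
\kappa_n(s)=\frac{n-2+s}{s}\quad\text{for }0<s\le s_n,\qquad \kappa_n(s)<\frac{n-2+s}{s}\quad\text{for }s_n<s\le2 .
$$
*If $n\ge3$, then $s_n>1$. For every $n\ge2$ and $1<s\le2$ we have $\kappa_n(s)>(n-1)/s$.*

*Proof.* **Step 1: $\alpha_n(d)=d$ for $n-2<d<n-1$.** Let $Z$ be a grid of mesh $h=r^{d/(n-1)}$ in the disc $\{\xi_n=0,\ |\xi|<1/4\}$. It is a pattern of scale $r$ with about $r^{-d}$ points. Put $L=h^{n-1}r^{2-n}$. Then $L\to0$ and $L/r\to\infty$.

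Start Brownian motion at $z\in Z$ and run it until it leaves $B(z,\delta L)$. It exits at height at least $\delta L/2$ with a positive probability that does not depend on $\delta$. The probability that it meets another ball of the pattern before exiting is at most
$$
\sum_{z'\in Z,\ 0<|z'-z|\le2\delta L}\Big(\frac r{|z'-z|}\Big)^{n-2}\le Cr^{n-2}h^{1-n}\delta L=C\delta .
$$

Fix a small $\delta$. At the exit points of height at least $\delta L/2$, the Green function of $B(0,2)\cap\{\xi_n>r\}$ with pole $\mathbf e$ is at least $cL$. Hence $\Gamma^0_{Z\setminus\{z\}}(z,\mathbf e)\ge cL$. By symmetry and Lemma 1, $p_Z(z)\ge cr^d/\ell$.

It follows that $\alpha_n(d')\le d$ for $d'<d$. Letting $d\downarrow d'$ proves the assertion.

**Step 2: the critical value.** The function $\alpha_n(d)-d$ is convex and nonnegative, and it vanishes on $(n-2,n-1)$. So it is nondecreasing on $(n-2,n)$. Put
$$
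d_n=\sup\{d:\alpha_n(d)=d\},\qquad s_n=d_n-n+2\ge1 .
$$
If $m\le d_n$, then letting $d\uparrow m$ in (10) gives $\kappa_n(s)=m/s$. If $m>d_n$, choose $d'\in(d_n,m)$. Then
$$
\kappa_n(s)\le\max\Big\{\frac{d'}s,\ \frac m{s+\alpha_n(d')-d'}\Big\}<\frac ms .
$$

**Step 3: $s_n<2$.** Suppose that $\alpha_n(d)=d<n$. Fix a pattern $Z$ of scale $q$ with $\#Z\ge q^{-d}$ and $c_0\min p_Z\ge2q^n$.

By the invariance principle there is $L_0$ with the following property. Take any translate of the pattern, dilated by a factor of at least $L_0$. Start a simple random walk within distance $1$ of the image of the unit sphere. Then the walk leaves the image of $\Omega_Z$ through any prescribed ball with probability at least $q^n$.

Apply this $k$ times to $L_0q^{-k}Z^{(k)}$. Each of its balls has radius $L_0$ and is entered first with probability at least $q^{kn}$. Let $A$ be the set of lattice points in these balls. Then at least $q^{-kd}$ points of $A$ have entrance probability at least $cq^{kn}$.

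The set $A$ lies in a cube of side $Cq^{-k}$. Applying (B) with $\beta=n+1$ and letting $k\to\infty$, we get $d\le\varrho(n,n+1)$. Hence $d_n<n$.

**Step 4: the case $n\ge3$.** By (W) there are $d_0>n-1$ and a bounded set $E$ of positive harmonic measure such that $\omega(B(y,r))\le r^{d_0}$ for $y\in E$ and all small $r$.

Take a maximal $r$-separated subset of $E$. The corresponding balls of radius $r$ cover $E$, and there are at most $Cr^{-n}$ of them. Those of measure less than $r^{n+1}$ have negligible total measure. By the pigeonhole principle there is $p\in[r^{n+1},r^{d_0}]$ such that at least $c/(p\ell)$ of the balls have measure at least $p$.

Along a subsequence, $p=r^{d+o(1)}$ with $d\ge d_0$. Lemma 8 gives $\alpha_n(d')-d'\le d-d'$ for $d'<d$. By monotonicity, $d_n\ge d>n-1$. Thus $s_n>1$, and for $s>1$
$$
\kappa_n(s)\ge\frac{\min(m,d_n)}s>\frac{n-1}s .
$$

**Step 5: the case $n=2$.** We use the classical lacunary construction (see [23]). Define $f$ by
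$$
f'(z)=\exp\Big(\delta\sum_{j\ge1}z^{4^j}\Big).
$$
For a small fixed $\delta>0$, result (Q) applies. So $f$ maps the unit disc onto a bounded quasidisc $\Omega$. We take the pole at $f(0)$. With $h=4^{-k}$,
$$
\log|f'((1-h)e^{i\vartheta})|=\delta S_k(\vartheta)+O(1),\qquad S_k(\vartheta)=\sum_{j=1}^k\cos4^j\vartheta .
$$

For $0<\beta<1$, consider the Riesz product $\prod_{j\le k}(1+\beta\cos4^j\vartheta)\,d\vartheta/2\pi$. Under this probability measure, the terms of $S_k$ are uncorrelated and have mean $\beta/2$. The set
$$
E_k=\{|S_k-k\beta/2|\le2\sqrt k\}
$$
therefore has probability at least $3/4$. The product is at most $e^{\beta S_k}$. So $E_k$ has Lebesgue measure at least $e^{-k\beta^2/2-o(k)}$.

Put $t=\delta\beta/(2\log4)$ and $C_1=2\delta^{-2}\log4$. Then $E_k$ contains an $h$-separated set of at least $h^{-1+C_1t^2+o(1)}$ angles $\vartheta$. At each of them,
$$
h\,|f'((1-h)e^{i\vartheta})|=h^{1-t+o(1)} .
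$$
We now use Koebe's theorem and the quasisymmetry of $f$. Up to constant factors, this quantity bounds $|f(e^{i\vartheta})-f(e^{i\vartheta'})|$ from above when the angles are within $h$ of each other, and from below otherwise.

Choose $r=h^{1-t+o(1)}$ larger than all these upper bounds. A proportion $r^{o(1)}$ of the points $f(e^{i\vartheta})$ form an $r$-separated set. The ball of radius $r$ around each of them has harmonic measure at least $h/\pi$. Lemma 8 thus applies with
$$
\alpha=\frac1{1-t},\qquad d=\frac{1-C_1t^2}{1-t}.
$$
If $s>1$ and $t$ is small, then $d<s=m$, and
$$
\kappa_2(s)\ge\frac d{s+\alpha-d}=\frac{1+t+O(t^2)}s>\frac1s .\qquad\square
$$

**Example.** Let $X$ be a pair of nondegenerate geometric Brownian motions that are not perfectly correlated, as in two-factor investment models. Then (A1)–(A2) hold in $D=(0,\infty)^2$. For the class $\mathcal P_1$, both settings require $\varepsilon^{-1+o(1)}$ bits. For the smoother class $\mathcal P_2$, the mass problem still requires $\varepsilon^{-1+o(1)}$ bits. The exponent of the individual problem, however, lies strictly between $1/2$ and $1$.

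**Remark 1.** The following sharpening for $n=2$ is conditional and is not used above. The iterates of a planar pattern converge to a Cantor set of positive capacity. By the proof of Lemma 4, each ball of generation $k$ carries harmonic measure at least $c(c_0\min p_Z)^k$ in the complement of this set.

Suppose that the harmonic measure of every planar domain satisfies
$$
\dim_H\Big\{y:\ \limsup_{r\to0}\frac{\log\omega(B(y,r))}{\log r}\le\alpha\Big\}\le2-\frac1\alpha,\qquad\alpha\ge1 .
$$
This is the bound corresponding to Kraetzer's conjecture; for arbitrary planar domains see the recent preprint [24]. Applied to the Cantor set, it gives $\alpha_2(d)\ge1/(2-d)$ for $1\le d<2$. By (10), it would follow that $s_2=1$ and $\kappa_2(2)\le(\sqrt5-1)/2$.

**Remark 2.** Explicit upper bounds for the dimension of harmonic measure in $\mathbb R^n$, $n\ge3$, were recently obtained in [25]. We have not proved that $d_n$ equals the largest such dimension, so we do not claim these bounds for $d_n$.
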